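# The Optimal Topology-Free Convergence Rate for Distributed Nonconvex Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Degree-scaled step sizes were recently proposed to make distributed ADMM independent of the network topology. This paper determines the best convergence rate that can hold with no dependence on the network size, spectral gap or maximum degree. For the squared KKT residual after $K$ communication rounds, the answer is $\Theta(a^{1/3}K^{-2/3})$, where $a$ is the pseudoarboricity of the graph. This parameter is $1$ for trees and at most $3$ for planar graphs, however large their hubs. A single-loop ADMM with damped multipliers attains the rate, even with stochastic gradients and private regularizers. The matching lower bound holds for smooth losses with exact gradients, against randomized algorithms with unlimited messages. We also prove that methods with uniform step sizes have no topology-free rate even on trees, and that rings are not the worst case: they admit the rate $K^{-7/10}$.

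## I. Introduction

In distributed optimization, $n$ agents minimize a joint objective while communicating only with their neighbors. Convergence guarantees usually contain a spectral quantity of the network, which no agent can observe and which may deteriorate as the network grows.

In this paper, we consider the problem

$$\min_{x\in\mathbb R^p}\ \sum_{i=1}^n\big(f_i(x)+h_i(x)\big),\tag{1}$$

where $f_i=\mathbb E_\xi f_i(\cdot,\xi)$ is smooth and possibly nonconvex, and $h_i$ is convex. Zhang, Xiong, Xu, You and Shi [1] proposed HSM-ADMM for (1). Each agent scales its proximal term by its own degree, with the aim of removing global network parameters and the slowdown caused by hubs. They state a rate $\tilde{\mathcal O}(K^{-2/3})$ for a KKT residual that measures disagreement edge by edge. Their constants, however, still contain the norm of the constraint matrix and an unspecified lower bound on a Lyapunov function. This suggests a question: *what is the best rate for this residual whose constants do not depend on the network, and which feature of the network, if any, cannot be removed?*

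Earlier results fall into two groups. The first fixes the condition number $\chi$ of the network. For smooth losses, the optimal deterministic rate is then $\sqrt\chi/K$ up to logarithms [2]–[4], which says nothing uniformly over graphs. These lower bounds evaluate the gradient at one common point, or weight disagreement by the inverse spectral gap, so they do not apply to the residual of [1].

The second group treats consensus as a general linear constraint. The stochastic method of [5] has rate $K^{-2/3}$, with an error-bound constant that depends on the graph. The deterministic penalty method of Kong, Melo and Monteiro [6] needs no such constant. Applied to consensus, it gives $\tilde{\mathcal O}(d_{\max}^{1/3}K^{-2/3})$, the best gap-free guarantee known to us. The lower bound of [7] is of order $1/K$ times a condition number. Recent tight bounds for nonconvex–concave minimax problems [8], [9] choose the coupling function freely, whereas here it is fixed by a graph. Table I summarizes the comparison.

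**Table I.** Bounds after $K$ rounds, with the problem constants fixed.

| Method | Gradients | Rate | Dependence on the graph |
|---|---|---|---|
| xFILTER [2] | exact | $\tilde{\mathcal O}(\sqrt\chi/K)$ | condition number |
| Smoothed ALM [5] | stochastic | $\mathcal O(K^{-2/3})$ | error-bound constant |
| HSM-ADMM, as stated in [1] | stochastic | $\tilde{\mathcal O}(K^{-2/3})$ | $d_{\max}$, Lyapunov lower bound |
| Penalty method [6] | exact | $\tilde{\mathcal O}(d_{\max}^{1/3}K^{-2/3})$ | maximum degree |
| This work, upper bound | stochastic | $\mathcal O(a^{1/3}K^{-2/3})$ | pseudoarboricity |
| This work, lower bound | exact | $\Omega(a^{1/3}K^{-2/3})$ | pseudoarboricity |

Our contributions are the following.

1. **Topology-Free Upper Bound:** A degree-scaled ADMM that transmits one vector per round attains the rate $a^{1/3}K^{-2/3}$ (Theorem 1).
2. **Matching Lower Bound:** Both the exponent and the factor $a^{1/3}$ are optimal without any gradient noise (Theorem 2). The main tool is a hard pair of functions that stays hard when the two are evaluated at distant points.
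3. **Necessity of Heterogeneous Step Sizes:** With uniform steps, the residual on some tree stays bounded away from zero for any prescribed number of rounds (Theorem 3).
4. **Rings Are Strictly Easier:** Their optimal exponent lies in $[7/10,\,4/5]$, whereas it equals $2/3$ on trees (Theorem 4).

Section II gives the setting, Section III the algorithm, and Section IV its analysis. Section V treats lower bounds and particular topologies, and Section VI concludes. All proofs are in the Appendix.

**Notations.** Bold letters denote stacked vectors, on which graph matrices act blockwise. We write $F(\mathbf x)=\sum_if_i(x_i)$, $H(\mathbf x)=\sum_ih_i(x_i)$, $\|\mathbf x\|_S^2=\langle\mathbf x,S\mathbf x\rangle$ and $s_+=\max\{s,0\}$. The point $\operatorname{prox}_h^c(x)$ minimizes $h(u)+\|u-x\|^2/(2c)$. Unless otherwise defined, $c$ and $C$ are positive absolute constants.

## II. Preliminaries and Problem Formulation

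### A. Graph Theory

Let $\mathcal G$ be a simple undirected graph with neighbor sets $\mathcal N_i$ and degrees $d_i$. Assign each edge to one of its endpoints, called its *owner*. For an integer $a\ge1$, we say that $\mathcal G$ has *density at most $a$* if this can be done with no agent owning more than $a$ edges. Equivalently, any $s$ nodes span at most $as$ edges [10]. The least such $a$ is the pseudoarboricity. For example, a preferential-attachment network in which each newcomer creates $a$ links has density at most $a$.

For an edge $ij$ owned by $i$, put $(M\mathbf x)_{ij}=x_i-x_j$ and $(\bar M\mathbf x)_{ij}=x_i+x_j$. The Laplacian is $\mathbf L_G=M^\top M$. Each row of $M+\bar M$ has a single nonzero entry, equal to $2$, at the owner. Hence

$$M^\top M+\bar M^\top\bar M=2\operatorname{diag}(d_i),\qquad \|M+\bar M\|_2^2\le4a.\tag{2}$$

### B. Problem Formulation

With one copy of the variable per agent, (1) becomes

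$$\min_{\mathbf x}\ F(\mathbf x)+H(\mathbf x)\quad\text{s.t.}\quad M\mathbf x=0 .$$

### C. Assumptions

**Assumption 1 (Network Topology).** The graph is connected and has density at most $a$.

**Assumption 2 (Stochastic Oracle).** The sample gradients are unbiased, have variance at most $\sigma^2$, and satisfy $\mathbb E\|\nabla f_i(x,\xi)-\nabla f_i(y,\xi)\|^2\le L^2\|x-y\|^2$.

**Assumption 3 (Local Lower Boundedness).** Each $h_i$ is closed and convex with $h_i\ge h_i(0)=0$, and $\frac1n\sum_i(f_i(0)-\inf f_i)\le\Delta$.

Assumption 3 covers nonnegative losses, norm regularizers and private convex constraints containing the origin. No constraint qualification or bound on data heterogeneity is imposed. Theorem 2(b) shows that a lower bound on the total loss alone, as assumed in [1], allows no topology-free rate.

## III. Algorithm Development

### A. Primal-Dual Updates

Fix a damping parameter $\theta\in(0,1]$ and an initial batch size $m_0$, and set

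$$\rho=\frac{18L}{a\theta},\qquad \eta_i=\rho\,(2d_i+a).$$

**Algorithm 1** (from the view of agent $i$).

*Initialization:* $x_i^0=0$ and $\lambda_{ij}^0=0$. Let $v_i^0$ be the average of $m_0$ sample gradients at $0$.

*For $k=0,\dots,K-1$:*

1. Set $x_i^{k+1}=\operatorname{prox}_{h_i}^{1/\eta_i}\Big(x_i^k-\frac1{\eta_i}\Big[v_i^k+\sum_{j\in\mathcal N_i}\big((1-\theta)\lambda_{ij}^k+\rho(x_i^k-x_j^k)\big)\Big]\Big)$.
2. Exchange $x_i^{k+1}$ with the neighbors, and set $\lambda_{ij}^{k+1}=(1-\theta)\lambda_{ij}^k+\rho(x_i^{k+1}-x_j^{k+1})$.
3. Draw a fresh sample $\xi$, and set $v_i^{k+1}=\nabla f_i(x_i^{k+1},\xi)+(1-\theta^2)\big(v_i^k-\nabla f_i(x_i^k,\xi)\big)$.

*Output:* For a common index $m$, uniform on $\{1,\dots,K\}$, return

$$\hat{\mathbf x}=\mathbf x^m,\qquad\hat{\boldsymbol\lambda}=\boldsymbol\lambda^m-\rho\bar M(\mathbf x^m-\mathbf x^{m-1}).\tag{3}$$

Here $\lambda_{ji}=-\lambda_{ij}$, and $\boldsymbol\lambda$ stacks the owners' copies.

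### B. Relation to Existing Methods

The iteration is built from known parts: degree-scaled linearized ADMM [1], [11], the damped multiplier step of Hajinezhad and Hong [12], and the STORM estimator [13]. With $\theta\asymp K^{-1/3}$, the penalty, step and momentum parameters have the same orders as in [1].

The correction in (3) is what removes the maximum degree. The stationarity error at a hub is a sum of one term per incident edge. The correction moves each term to the owner of that edge, so that no agent collects more than $a$ terms. Ownership is used nowhere else.

## IV. Convergence Analysis

### A. Optimality Condition and Stationarity

**Definition 1 (KKT Residual).**

$$\mathcal R(\mathbf x,\boldsymbol\lambda)=\frac1n\Big[\operatorname{dist}^2\big(0,\nabla F(\mathbf x)+\partial H(\mathbf x)+M^\top\boldsymbol\lambda\big)+L^2\|M\mathbf x\|^2\Big].$$

This is the measure of [1, Definition 1], taken per agent and with a factor $L^2$ for dimensional consistency. That paper also has a splitting variable $\mathbf y$ with multiplier $\boldsymbol\beta$. For $L=1$, choosing $\mathbf y=\mathbf x$ and the best $\boldsymbol\beta\in-\partial H(\mathbf x)$ gives exactly $n\mathcal R$, up to the sign of $\boldsymbol\lambda$. When $H=0$, every choice gives at least $n\mathcal R/2$. Both our upper and lower bounds therefore transfer to that measure. Note that $\mathcal R$ certifies agreement between neighbors, not between distant agents.

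### B. Key Lemmas

Assumptions 1–3 hold throughout this section. Write

$$\boldsymbol\delta^k=\mathbf x^k-\mathbf x^{k-1},\quad\boldsymbol\mu^k=\boldsymbol\lambda^k-\boldsymbol\lambda^{k-1},\quad\mathbf e^k=\mathbf v^k-\nabla F(\mathbf x^k),\quad S=\rho(\bar M^\top\bar M+aI),$$

with $\boldsymbol\delta^0=0$, $\boldsymbol\mu^0=0$ and $\mathbf v^{-1}=0$. As in [12], damping controls the dual increments without using any singular value of $M$.

**Lemma 1.** For $1\le m\le K$,

$$Y_m:=\frac{\|\boldsymbol\mu^m\|^2}{\theta\rho}+\frac1\rho\sum_{k=1}^m\|\boldsymbol\mu^k\|^2\le\frac2\theta\sum_{k=0}^{m-1}\langle\mathbf v^{k-1}-\mathbf v^k,\boldsymbol\delta^{k+1}\rangle .$$

*Proof:* See Appendix A.

Next, we bound the error and the increments of the estimator.

**Lemma 2.** For $k\ge0$,

$$\begin{aligned}\mathbb E\|\mathbf e^{k+1}\|^2&\le(1-\theta^2)\mathbb E\|\mathbf e^k\|^2+2\theta^4n\sigma^2+2L^2\mathbb E\|\boldsymbol\delta^{k+1}\|^2,\\ \mathbb E\|\mathbf v^{k+1}-\mathbf v^k\|^2&\le2L^2\mathbb E\|\boldsymbol\delta^{k+1}\|^2+2\theta^4\big(n\sigma^2+\mathbb E\|\mathbf e^k\|^2\big).\end{aligned}$$

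*Proof:* See Appendix B.

### C. Descent Property

**Lemma 3.** For $1\le m\le K$,

$$\frac{\theta}{4\rho}\|\boldsymbol\lambda^m\|^2+\sum_{k=1}^m\|\boldsymbol\delta^k\|_S^2\le n\Delta+Y_m+\sum_{k=1}^m\Big(\frac L\theta\|\boldsymbol\delta^k\|^2+\frac\theta{2L}\|\mathbf e^{k-1}\|^2\Big).$$

*Proof:* See Appendix C.

### D. Global Convergence Rate

**Theorem 1 (Topology-Free Rate).** The output of Algorithm 1 satisfies

$$\mathbb E\mathcal R\le C\Big(\frac1{K\theta}+a\theta^2\Big)\Big(L\Delta+\frac{\sigma^2}{m_0\theta}+K\theta^3\sigma^2\Big).\tag{4}$$

In particular, $\theta=(aK)^{-1/3}$ and $m_0=\lceil1/\theta\rceil$ give

$$\mathbb E\mathcal R\le C\,a^{1/3}(L\Delta+\sigma^2)\,K^{-2/3}.$$

*Proof:* See Appendix D.

**Remark 1 (Dependence on the Noise).** Let $K\ge a^2$ and $m_0=K$. Take for $\theta$ the point of $[K^{-1/2},(aK)^{-1/3}]$ nearest to $(L\Delta/(\sigma^2K))^{1/3}$. Then (4) gives

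$$\mathbb E\mathcal R\le C\Big[\frac{a^{1/3}L\Delta}{K^{2/3}}+\Big(\frac{L\Delta\sigma}K\Big)^{2/3}+\frac{\sigma^2}K\Big].$$

The last two terms match the single-agent lower bound of [14], which requires $\Omega(L\Delta\sigma\varepsilon^{-3}+\sigma^2\varepsilon^{-2})$ samples for gradient norm $\varepsilon\le c\sqrt{L\Delta}$.

**Remark 2 (Comparison with HSM-ADMM).** We do not use the convergence theorem of [1]. Its Lemma 1 applies $\|A^\top u\|\ge\|u\|$, with $A=[M;I]$, to the dual increment. This inequality is guaranteed on the range of $A$, but the increment lies in that range only when the splitting variable is a consensus vector. Lemma 1 above replaces that step.

## V. Lower Bounds and Worst-Case Examples

In this section $H=0$ and $\sigma=0$.

**Definition 2 ($K$-Round Algorithm).** Fix any integer $J\ge1$. At each time $k=0,\dots,K$, every agent makes up to $J$ adaptive queries for the value and gradient of its own loss. Between consecutive times, neighbors exchange arbitrary messages. The agents know the graph and share a random seed. The output is any measurable function of the seed and the oracle answers.

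### A. A Chain That Tolerates Disagreement

We follow the established pattern of splitting a chain-like function between two distant groups [2], [15] and hiding its coordinates by a random rotation [16], [17]. The new difficulty is that small edge errors accumulate along a path. The two groups may end up $\sqrt T$ apart, which is the scale of the entire chain of $T$ coordinates. The chain must therefore advance through the balance of gradients alone.

For $u\in\mathbb R^T$, put $u_0=4$ and $u_{T+1}=0$, and define

$$\ell(s,t)=-\tfrac12(s+t-2)_+^2+\tfrac12(-t-1)_+^2+5(s-4)_+^2+5(-s-1)_+^2,$$

$$\psi_j(u)=\sum_{0\le t\le T,\ t\equiv j\ (\mathrm{mod}\ 2)}\ell(u_t,u_{t+1}),\qquad j=0,1.$$

We call $\ell(u_t,u_{t+1})$ *link $t$*. Let $U\in\mathbb R^{p\times T}$ have orthonormal columns $U_1,\dots,U_T$. Fix a smooth cutoff $\kappa:[0,\infty)\to[0,1]$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Set

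$$\phi_j(x)=\kappa(\|x\|/R)\,\psi_j(U^\top x)+\tfrac B2(\|x\|-R)_+^2.\tag{5}$$

**Lemma 4.** There are absolute constants $B,L_0\ge1$ such that, for every $r\ge\sqrt T$ and $R=(4L_0+19)r$:

(a) Each $\phi_j$ is $L_0$-smooth, $\phi_j(0)\le0$, $\phi_j\ge-Cr^2$, and $\phi_0+\phi_1\ge-CT$.

(b) If $z_0,z_1\in\mathbb R^p$ satisfy

$$\|z_0-z_1\|\le r\quad\text{and}\quad\|\nabla\phi_0(z_0)+\nabla\phi_1(z_1)\|\le\tfrac12,\tag{6}$$

then $\|z_0\|,\|z_1\|<2R$ and $\max_j\langle U_T,z_j\rangle\ge4$.

*Proof:* See Appendix E.

**Lemma 5.** Let $\mathcal V_0,\mathcal V_1$ be sets of agents at distance at least $D\ge1$. Give the loss $\phi_j$ to the agents in $\mathcal V_j$, and the loss $0$ to all others. Let $T\ge\lfloor K/D\rfloor+2$ and $p\ge Cr^2\log(nKJT)$, and draw $U$ uniformly. For every $K$-round algorithm, with probability at least $1/2$, the means $z_j$ of the outputs over $\mathcal V_j$ do not satisfy (6).

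*Proof:* See Appendix F.

### B. Optimality of the Rate

**Theorem 2 (Lower Bound).**

(a) Let $a\ge1$ and $K\ge\sqrt a$. There are a connected graph of density at most $a$, which is a tree if $a=1$, and a dimension $p=\mathcal O(K^{2/3}\log(2KJ))$ with the following property. For every $K$-round algorithm there are $L$-smooth losses, each with $f_i(0)-\inf f_i\le\Delta$, such that

$$\mathbb E\mathcal R\ge c\,a^{1/3}L\Delta\,K^{-2/3}.$$

(b) Suppose that only the average loss $f$ is required to satisfy $f(0)-\inf f\le\Delta$. Then for every $K$ there are a tree and a dimension in which every $K$-round algorithm has $\mathbb E\mathcal R\ge cL\Delta$ on some instance.

*Proof:* See Appendix G.

**Remark 3 (Optimality).** With exact gradients and $K\ge\sqrt a$, Theorems 1 and 2 show that the optimal worst-case residual over graphs of density at most $a$ is $\Theta(a^{1/3}L\Delta K^{-2/3})$. The exponent $2/3$ is usually associated with gradient noise. In a topology-free guarantee, communication alone forces it.

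### C. Uniform Step Sizes on Trees

Say that a method has *uniform steps* if it starts from $0$ and forms each stacked vector as a linear combination of earlier ones, their images under $\nabla F$, and, once per round, their images under $\mathbf L_G$. The scalar coefficients may be adaptive but are common to all agents. This includes linearized ADMM with a scalar proximal term, accelerated penalty methods, and gradient tracking with mixing matrix $I-\gamma\mathbf L_G$.

**Theorem 3 (Straggler Effect).** For every $K$ there are a tree and scalar quadratic losses satisfying Assumptions 1–3 such that every method with uniform steps has $\min_{\boldsymbol\lambda}\mathcal R(\hat{\mathbf x},\boldsymbol\lambda)\ge L\Delta/2$ after $K$ rounds.

*Proof:* See Appendix H.

### D. Rings

Lower bounds in this area are commonly built on paths or ring-like graphs [2]–[4]. The next result shows that no ring can give Theorem 2.

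**Theorem 4 (Rings).** Under Assumptions 2 and 3, on every ring some $K$-round algorithm with $J=1$ attains $\mathbb E\mathcal R\le CL\Delta K^{-7/10}$. Conversely, for every $K$ and $J$ there are a ring and a dimension in which every $K$-round algorithm has $\mathbb E\mathcal R\ge cL\Delta K^{-4/5}$ on some instance.

*Proof:* See Appendix I.

**Remark 4 (Mechanism).** Along a momentum trajectory, the time average of the gradients can be much smaller than the individual gradients, a fact exploited in nonsmooth optimization [18]. On a ring, agents can stop at slowly varying random times, which turns this time average into an average over agents. In the trees of Theorem 2, each hub keeps its leaves together and prevents this.

## VI. Conclusions

The optimal topology-free rate for the KKT residual is $a^{1/3}K^{-2/3}$. Network size, spectral gap and hub degrees can all be removed from the guarantee, but density cannot. Degree-scaled steps attain this rate, while uniform steps attain no topology-free rate. We have not determined the exact exponent on rings, which remains between $7/10$ and $4/5$.

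## Appendix

### A. Proof of Lemma 1

By (2), $\operatorname{diag}(\eta_i)-\rho M^\top M=S$. Steps 1 and 2 of the algorithm therefore give $\mathbf g^{k+1}\in\partial H(\mathbf x^{k+1})$ with

$$\mathbf g^{k+1}+\mathbf v^k+M^\top\boldsymbol\lambda^{k+1}+S\boldsymbol\delta^{k+1}=0,\tag{7}$$

$$\rho M\boldsymbol\delta^{k+1}=\boldsymbol\mu^{k+1}-(1-\theta)\boldsymbol\mu^k.\tag{8}$$

Equation (7) also holds for $k=-1$, with $\mathbf g^0=0\in\partial H(0)$. Subtract two consecutive instances of (7) and take the inner product with $\boldsymbol\delta^{k+1}$. Monotonicity of $\partial H$ and (8) give

$$\frac1\rho\langle\boldsymbol\mu^{k+1},\boldsymbol\mu^{k+1}-(1-\theta)\boldsymbol\mu^k\rangle+\langle S(\boldsymbol\delta^{k+1}-\boldsymbol\delta^k),\boldsymbol\delta^{k+1}\rangle\le\langle\mathbf v^{k-1}-\mathbf v^k,\boldsymbol\delta^{k+1}\rangle.$$

The first inner product is at least $\theta\|\boldsymbol\mu^{k+1}\|^2+\frac{1-\theta}2(\|\boldsymbol\mu^{k+1}\|^2-\|\boldsymbol\mu^k\|^2)$. The second is at least $\frac12(\|\boldsymbol\delta^{k+1}\|_S^2-\|\boldsymbol\delta^k\|_S^2)$. Summed over $0\le k<m$, the left side is therefore at least $\theta Y_m/2$. ∎

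### B. Proof of Lemma 2

This is the standard calculation of [13]. Let $\mathbf d=\nabla F(\mathbf x^{k+1},\xi)-\nabla F(\mathbf x^k,\xi)$. Conditionally on the past,

$$\mathbf e^{k+1}=(1-\theta^2)\mathbf e^k+\theta^2\big(\nabla F(\mathbf x^{k+1},\xi)-\nabla F(\mathbf x^{k+1})\big)+(1-\theta^2)(\mathbf d-\mathbb E\mathbf d).$$

The last two terms have mean zero, and second moments at most $\theta^4n\sigma^2$ and $L^2\|\boldsymbol\delta^{k+1}\|^2$. This proves the first bound. The second follows from $\mathbf v^{k+1}-\mathbf v^k=\mathbf d+\theta^2(\nabla F(\mathbf x^k,\xi)-\mathbf v^k)$, since the last bracket has conditional second moment at most $n\sigma^2+\|\mathbf e^k\|^2$. ∎

### C. Proof of Lemma 3

Smoothness of $F$, convexity of $H$ and (7) give

$$(F+H)(\mathbf x^k)-(F+H)(\mathbf x^{k-1})\le-\langle\boldsymbol\lambda^k,M\boldsymbol\delta^k\rangle-\|\boldsymbol\delta^k\|_S^2+\frac L2\|\boldsymbol\delta^k\|^2-\langle\mathbf e^{k-1},\boldsymbol\delta^k\rangle.$$

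The last two terms sum to at most $\frac L\theta\|\boldsymbol\delta^k\|^2+\frac\theta{2L}\|\mathbf e^{k-1}\|^2$. Summed over $1\le k\le m$, the left side is at least $-n\Delta$. By (8),

$$\rho\langle\boldsymbol\lambda^k,M\boldsymbol\delta^k\rangle=\theta\langle\boldsymbol\lambda^k,\boldsymbol\mu^k\rangle+(1-\theta)\big[\langle\boldsymbol\lambda^k,\boldsymbol\mu^k\rangle-\langle\boldsymbol\lambda^{k-1},\boldsymbol\mu^{k-1}\rangle-\langle\boldsymbol\mu^k,\boldsymbol\mu^{k-1}\rangle\big].$$

Since $2\langle\boldsymbol\lambda^k,\boldsymbol\mu^k\rangle\ge\|\boldsymbol\lambda^k\|^2-\|\boldsymbol\lambda^{k-1}\|^2$, summation yields

$$\rho\sum_{k=1}^m\langle\boldsymbol\lambda^k,M\boldsymbol\delta^k\rangle\ge\frac\theta2\|\boldsymbol\lambda^m\|^2-\|\boldsymbol\lambda^m\|\|\boldsymbol\mu^m\|-\sum_{k=1}^m\|\boldsymbol\mu^k\|^2\ge\frac\theta4\|\boldsymbol\lambda^m\|^2-\rho Y_m.$$

Combining these estimates proves the lemma. ∎

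### D. Proof of Theorem 1

Define

$$X_m=\sum_{k=1}^m\mathbb E\|\boldsymbol\delta^k\|_S^2,\quad Z_m=\frac\theta L\sum_{k=0}^{m-1}\mathbb E\|\mathbf e^k\|^2,\quad\Sigma=\frac{n\sigma^2}L\Big(\frac1{m_0\theta}+K\theta^3\Big),\quad\Gamma=n\Delta+\Sigma.$$

All second moments are finite, by induction on $k$. Since $S\succeq(18L/\theta)I$, we have $\frac L\theta\sum_{k=1}^m\mathbb E\|\boldsymbol\delta^k\|^2\le X_m/18$.

**1. Accumulation bound.** Summing the first inequality of Lemma 2, with $\mathbb E\|\mathbf e^0\|^2\le n\sigma^2/m_0$, gives

$$Z_m\le2\Sigma+X_m/9.$$

Now consider the right side of Lemma 1. The proximal maps are nonexpansive and fix $0$, so $\|\boldsymbol\delta^1\|\le\|\mathbf v^0\|/(\rho a)$. Also $\|\nabla F(0)\|^2\le2Ln\Delta$. The term $k=0$ thus has expectation at most $\mathbb E\|\mathbf v^0\|^2/(9L)\le n\Delta+\Sigma$. Each later term is at most

$$\frac L\theta\|\boldsymbol\delta^{k+1}\|^2+\frac1{L\theta}\|\mathbf v^k-\mathbf v^{k-1}\|^2.$$

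The second inequality of Lemma 2 then gives

$$\mathbb EY_m\le n\Delta+3\Sigma+\tfrac3{18}X_m+2Z_m\le n\Delta+7\Sigma+\tfrac7{18}X_m.$$

Hence the right side of Lemma 3 has expectation at most $2n\Delta+8\Sigma+X_m/2$. For every $m$, it follows that

$$\frac\theta{2\rho}\mathbb E\|\boldsymbol\lambda^m\|^2+X_m\le16\Gamma,\qquad Z_m\le4\Gamma,\qquad\mathbb EY_m\le14\Gamma.\tag{9}$$

**2. Bound on the consensus error.** We have $\rho M\mathbf x^m=\theta\boldsymbol\lambda^m+(1-\theta)\boldsymbol\mu^m$ and $\|\boldsymbol\mu^m\|^2\le\theta\rho Y_m$. By (9),

$$L^2\,\mathbb E\|M\mathbf x^m\|^2\le92L^2\theta\Gamma/\rho\le6a\theta^2L\Gamma.$$

**3. Bound on stationarity.** By (3) and (7),

$$\nabla F(\mathbf x^m)+\mathbf g^m+M^\top\hat{\boldsymbol\lambda}=\nabla F(\mathbf x^m)-\nabla F(\mathbf x^{m-1})-\mathbf e^{m-1}-\rho\big[a\boldsymbol\delta^m+(M+\bar M)^\top\bar M\boldsymbol\delta^m\big].$$

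By (2) and Cauchy–Schwarz, the last term has squared norm at most

$$5a\rho^2\big(a\|\boldsymbol\delta^m\|^2+\|\bar M\boldsymbol\delta^m\|^2\big)=\frac{90L}\theta\|\boldsymbol\delta^m\|_S^2.$$

Averaging over $m$, the expected squared norm of the whole expression is at most

$$\frac3K\Big(\frac{L\theta}{18}X_K+\frac L\theta Z_K+\frac{90L}\theta X_K\Big)\le\frac{CL\Gamma}{K\theta}.$$

Adding the consensus bound and dividing by $n$ gives (4). ∎

### E. Proof of Lemma 4

**Part (a).** The links within one $\psi_j$ involve disjoint variables, so $\nabla\psi_j$ is $C$-Lipschitz. Also $-2\le\psi_j(0)\le0$ and $\|\nabla\psi_j(0)\|\le2$. By the product rule, there is an absolute constant $C_0$ such that, for every $R\ge1$, the first term of (5) is $C_0$-smooth, is bounded by $C_0R^2$ in absolute value, and has gradient norm at most $C_0R$.

The second term of (5) is nonnegative and $B$-smooth. Take $B=C_0+1$ and $L_0=2C_0+1$. Finally,

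$$(\psi_0+\psi_1)(u)\ge-16+\sum_{t=1}^T\big(5(|u_t|-4)_+^2-2u_t^2\big)\ge-16-54T.$$

**Part (b).** We first show that

$$\langle\nabla(\psi_0+\psi_1)(u),u\rangle\ge\|u\|^2-81T.\tag{10}$$

The first summand of link $t\ge1$ contributes at least $-2u_t^2-2u_{t+1}^2$. That of link $0$ contributes $-(u_1+2)_+u_1\ge-2u_1^2-1$. The second summands contribute nonnegative amounts. The last two summands of link $t\ge1$ contribute at least $10|u_t|(|u_t|-4)\ge5u_t^2-80$. Adding these gives (10).

Now assume (6). Put $e=\nabla\phi_0(z_0)+\nabla\phi_1(z_1)$ and $u^j=U^\top z_j$.

**1. The cutoff is inactive.** By smoothness, $\|\nabla(\phi_0+\phi_1)(z_j)\|\le2L_0r$ for both $j$. If $\|z_j\|\ge2R$, this norm would be at least $2BR-2C_0R=2R>2L_0r$. Hence $\|z_j\|<2R$. At $z_j$, the gradient of the radial term in (5) is $c_jz_j$, where $c_j\ge0$, and $c_j>0$ only if $\|z_j\|>R$.

**2. The chain coordinates are bounded.** Take the inner product of $\nabla(\phi_0+\phi_1)(z_j)$ with $Uu^j$. By (10), $\|u^j\|^2-81r^2\le2L_0r\|u^j\|$. Thus $\|u^j\|\le(2L_0+9)r$.

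**3. The radial terms cannot cancel the chain.** Let $y=c_0z_0+c_1z_1$. If $c_0+c_1>0$, then $y$ is a positive multiple of a point $z$ on the segment $[z_0,z_1]$, and $\|z\|\ge R-r\ge2\|U^\top z\|$. In all cases, therefore,

$$\|U^\top y\|\le\|(I-UU^\top)y\|=\|(I-UU^\top)e\|.$$

Consequently,

$$\|\nabla\psi_0(u^0)+\nabla\psi_1(u^1)\|=\|U^\top e-U^\top y\|\le\sqrt2\,\|e\|<1.\tag{11}$$

**4. Propagation.** Direct differentiation shows that, for *every* value of the second argument,

$$\partial_2\ell(s,\cdot)\le-1\ \text{ if }s\ge4,\qquad\partial_1\ell(s,\cdot)\le0\ \text{ if }s\le4.$$

Let $w_t=u_t^j$ with $j\equiv t\pmod 2$, so that $w_0=4$. Coordinate $t$ of the vector in (11) is $\partial_2\ell(w_{t-1},\cdot)+\partial_1\ell(w_t,\cdot)$. If $w_{t-1}\ge4$ and $w_t<4$, this is at most $-1$, contradicting (11). By induction, $w_T\ge4$. ∎

### F. Proof of Lemma 5

Fix the seed, and call the times $tD\le k<(t+1)D$ *phase $t$*. Consider a modified run in which, during phase $t$, all links of index greater than $t$ are deleted from (5).

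Let $t'\in\{t+1,t+2\}$ be the first index greater than $t$ with the parity of $j$. We claim that the queries of $\mathcal V_j$ in phase $t$ of this run depend only on $U_1,\dots,U_{t'-1}$.

- If $t'=t+2$, all answers so far involve only links up to $t$, and hence columns up to $t+1$.
- If $t'=t+1$, link $t$ belongs to the other group and has been in use for fewer than $D$ rounds. Only links up to $t-1$, and hence columns up to $t$, can have influenced $\mathcal V_j$.

Likewise, the outputs depend only on $U_1,\dots,U_{T-1}$, since $\lfloor K/D\rfloor+1\le T-1$.

Given an initial set of columns, each later column is uniform on the unit sphere of a subspace of dimension at least $p-T$. Its inner product with a fixed vector of norm at most $3R$ exceeds $1$ in absolute value with probability at most $2\exp(-(p-T)/(18R^2))$. Take a union bound over the at most $n(K+1)J$ queries, the two output means, and the later columns. With probability at least $1/2$, none of these events occurs.

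The function $\ell$ and its gradient vanish on $[-1,1]^2$, and answers at points of norm at least $3R$ do not involve the links. On the event just described, every modified answer therefore equals the true answer, so the two runs coincide. Each output mean then satisfies $\|z_j\|>3R$ or $|\langle U_T,z_j\rangle|\le1$. By Lemma 4(b), (6) fails. ∎

### G. Proof of Theorem 2

**1. The graph.** For $D\ge2$, take layers numbered $0,\dots,D$, and join every pair of nodes in consecutive layers. The end layers are $\mathcal V_0$ and $\mathcal V_1$, with $aD$ nodes each. Every other layer has $a$ nodes, so $n\le3aD$.

Let layer $D$ own its edges, and let every other edge be owned by its endpoint in the lower layer. This shows that the density is at most $a$. For $a=1$ the graph is a tree, consisting of two stars joined by a path. Assign the losses as in Lemma 5, with $L=L_0$.

**2. A small residual implies (6).** Let $\bar x_l$ be the mean of layer $l$, and let $V_l$ be the mean squared deviation from it. The edges between layers of sizes $n_l$ and $n_{l+1}$ contribute $n_ln_{l+1}(V_l+V_{l+1}+\|\bar x_l-\bar x_{l+1}\|^2)$ to $\|M\mathbf x\|^2$. With $z_0=\bar x_0$ and $z_1=\bar x_D$, this gives

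$$a^2D(V_0+V_D)+\frac{a^2}D\|z_0-z_1\|^2\le\|M\mathbf x\|^2\le\frac{3aD\,\mathcal R}{L_0^2}.$$

The blocks of $M^\top\boldsymbol\lambda$ sum to zero, so $\|\sum_i\nabla f_i(x_i)\|\le n\sqrt{\mathcal R}$. Divide by $aD$ and replace each point by its layer mean. We obtain

$$\|\nabla\phi_0(z_0)+\nabla\phi_1(z_1)\|\le3\sqrt{\mathcal R}+L_0\big(\sqrt{V_0}+\sqrt{V_D}\big)\le6\sqrt{\mathcal R},\qquad\|z_0-z_1\|^2\le\frac{3D^2\mathcal R}a.$$

Suppose that $r^2\ge\max\{T,D^2/(48a)\}$. Then $\mathcal R\le1/144$ implies (6). By Lemma 5 and averaging over $U$, some fixed $U$ gives $\mathbb E\mathcal R\ge1/288$.

**3. Scaling.** Suppose the instance has gap at most $\Delta_0$. Replace $f_i(x)$ by $\frac\Delta{\Delta_0}f_i\big(x\sqrt{L\Delta_0/(L_0\Delta)}\big)$. The new losses are $L$-smooth with gap at most $\Delta$, and corresponding residuals are multiplied by $L\Delta/(L_0\Delta_0)$.

For (a), take $D=\lceil2(aK)^{1/3}\rceil$, $T=\lfloor K/D\rfloor+2$ and $r=\sqrt T$. Since $D^3\le27aK$, we have $D^2/a\le27T$, as required. Since $K\ge\sqrt a$, we have $T\le3K^{2/3}a^{-1/3}$. Lemma 4(a) gives $\Delta_0=CT$, which proves the claim.

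For (b), take $a=1$, $D=K+1$, $T=2$ and $r=D$. By the last inequality of Lemma 4(a), the gap of the average loss is at most an absolute constant. ∎

### H. Proof of Theorem 3

Take stars with $8^j$ nodes for $j=1,\dots,K+1$, and join their centers by a path. The $j$th star has one Laplacian eigenvalue equal to $8^j$, and its others are at most $1$. The path adds a positive semidefinite matrix of norm at most $4$. By Weyl's inequalities, $\mathbf L_G$ has eigenvalues $t_j\in[8^j,8^j+4]$, so that $t_{j+1}\ge4t_j$. Let $\mathbf u_j$ be corresponding unit eigenvectors, and let $\mathbf u_0=\mathbf 1/\sqrt n$.

For any polynomial $q$ of degree at most $K$, Lagrange interpolation gives

$$q(0)=\sum_j\omega_jq(t_j),\qquad\omega_j=\prod_{i\ne j}(1-t_j/t_i)^{-1}.$$

The factors with $i>j$ have product at most $3/2$, and each factor with $i<j$ has absolute value at most $1/3$. Hence $W:=\sum_j|\omega_j|\le9/4$.

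Set $f_i(x)=\frac L2(x-b_i)^2$, where

$$\mathbf b=\sqrt{n\Delta/L}\,\Big(\mathbf u_0+\sum_j\sqrt{|\omega_j|/W}\,\mathbf u_j\Big).$$

The average local gap is $\Delta$. A method with uniform steps outputs $q(\mathbf L_G)\mathbf b$ with $\deg q\le K$. Since $M^\top\boldsymbol\lambda\perp\mathbf u_0$, Cauchy–Schwarz gives, for every $\boldsymbol\lambda$,

$$\frac{\mathcal R}{L\Delta}\ge(q(0)-1)^2+\sum_jt_j\frac{|\omega_j|}Wq(t_j)^2\ge(q(0)-1)^2+\frac{8q(0)^2}{W^2}\ge\frac12.\qquad∎$$

### I. Proof of Theorem 4

For the upper bound, rescale so that $L=1$. If $K<5$, output zero, which has $\mathcal R\le2\Delta$. Otherwise put $w=\lfloor(K/5)^{1/10}\rfloor$. We show that $\mathbb E\mathcal R\le C\Delta w^{-7}$.

**1. Short rings.** If $n<w^3$, run $w^7$ steps of gradient descent on the average loss $f$, broadcasting all local gradients in at most $n$ rounds per step. Some iterate has $\|\nabla f\|^2\le2\Delta w^{-7}$. Output it, with a multiplier that makes every block of $\nabla F+M^\top\boldsymbol\lambda$ equal to $\nabla f$. From now on, let $n\ge w^3$.

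**2. Trajectory.** Put $\gamma=w^3$, $\tau=w^4$, $\varrho=w^7$ and $N=w^{10}$. Starting from $\mathbf x^0=\boldsymbol\delta^0=0$, run $N+\tau$ steps of

$$4\varrho(\boldsymbol\delta^{k+1}-\boldsymbol\delta^k)+\gamma\boldsymbol\delta^{k+1}=-\nabla F(\mathbf x^k)-\varrho\mathbf L_G(\mathbf x^k+\boldsymbol\delta^k),\qquad\mathbf x^{k+1}=\mathbf x^k+\boldsymbol\delta^{k+1}.$$

Let $P=\varrho(4I-\mathbf L_G)$, so that $0\preceq P\preceq4\varrho I$. The recursion reads

$$P(\boldsymbol\delta^{k+1}-\boldsymbol\delta^k)+\gamma\boldsymbol\delta^{k+1}+\nabla F(\mathbf x^k)+\varrho\mathbf L_G\mathbf x^{k+1}=0.\tag{12}$$

Taking the inner product with $\boldsymbol\delta^{k+1}$ shows that $F(\mathbf x^k)+\frac\varrho2\|M\mathbf x^k\|^2+\frac12\|\boldsymbol\delta^k\|_P^2$ decreases by at least $\frac\gamma2\|\boldsymbol\delta^{k+1}\|^2$ per step. With $E_i=N^{-1}\sum_k\|\delta_i^k\|^2$, it follows that

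$$\|M\mathbf x^k\|^2\le2n\Delta w^{-7},\qquad\sum_iE_i\le2n\Delta w^{-13}.\tag{13}$$

Draw $t$ uniformly from $\{0,\dots,N-1\}$. For fixed $0\le s,s'\le\tau$,

$$\mathbb E\|\delta_i^{t+s}\|^2\le E_i,\qquad\mathbb E\|x_i^{t+s}-x_i^{t+s'}\|^2\le(s-s')^2E_i.\tag{14}$$

**3. Stopping times.** Cut the ring into arcs with lengths in $[w,2w)$. Independently of $t$, give the cut points independent uniform labels in $\mathbb R/\mathbb Z$. On an arc of length $l$ with end labels $\omega,\omega'$, give the agent $i$ at position $j\in\{0,\dots,l-1\}$ the label $\omega_i=\omega+\frac jl\{\omega'-\omega\}$, where braces denote the fractional part. This label is uniform, because $\omega$ is independent of $\{\omega'-\omega\}$.

Put $s_i=\lfloor2\tau\operatorname{dist}(\omega_i,\mathbb Z)\rfloor$. Then:

- each $s_i$ is uniform on $\{0,\dots,\tau-1\}$;
- $|s_i-s_{i+1}|\le3w^3$;
- $s_i$ is independent of $s_j$ for all but at most $6w$ indices $j$.

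Agent $i$ outputs $\hat x_i=x_i^{t+s_i}$.

**4. Bound on the consensus error.** Insert $x_{i+1}^{t+s_i}$ between $\hat x_i$ and $\hat x_{i+1}$. The law of $t+s_i$ does not depend on $i$, so (13) and (14) give

$$\mathbb E\|M\hat{\mathbf x}\|^2\le4n\Delta w^{-7}+18w^6\sum_iE_i\le40n\Delta w^{-7}.$$

**5. Bound on stationarity.** Put

$$\mathbf G=\frac1\tau\sum_{s=0}^{\tau-1}\nabla F(\mathbf x^{t+s}),\qquad\boldsymbol\lambda'=\frac\varrho\tau\sum_{s=1}^{\tau}M\mathbf x^{t+s}.$$

Summing (12) gives

$$\mathbf G+M^\top\boldsymbol\lambda'=-\frac1\tau\big[P(\boldsymbol\delta^{t+\tau}-\boldsymbol\delta^t)+\gamma(\mathbf x^{t+\tau}-\mathbf x^t)\big].$$

Since $\varrho=\gamma\tau$, this vector has second moment at most $81\gamma^2\sum_iE_i\le162n\Delta w^{-7}$.

The remainder $\boldsymbol\zeta=\nabla F(\hat{\mathbf x})-\mathbf G$ has mean zero given $t$, and $\mathbb E\|\zeta_i\|^2\le\tau^2E_i$ by (14). Cut the ring again, into arcs $I$ with lengths in $[w^3,2w^3)$. Using partial sums along each arc, choose $\boldsymbol\lambda''$ so that $\boldsymbol\zeta+M^\top\boldsymbol\lambda''$ equals, on each $I$, the average of $\boldsymbol\zeta$ over $I$. By the independence in Step 3,

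$$\mathbb E\|\boldsymbol\zeta+M^\top\boldsymbol\lambda''\|^2=\sum_I\frac1{|I|}\mathbb E\Big\|\sum_{i\in I}\zeta_i\Big\|^2\le\frac{6w}{w^3}\tau^2\sum_iE_i\le12n\Delta w^{-7}.$$

Thus $\mathbb E\mathcal R(\hat{\mathbf x},\boldsymbol\lambda'+\boldsymbol\lambda'')\le C\Delta w^{-7}$. The number of rounds is at most $N+\tau+1+2w^3\le K$.

**6. Lower bound.** Let $s=\lceil K^{1/5}\rceil$ and $n=4s^3$, and let $\mathcal V_0,\mathcal V_1$ be antipodal arcs of $s$ agents each. Apply Lemma 5 with $D=s^3$, $T=s^2+2$, $r=\sqrt T$ and $L=L_0$. The average local gap is at most $2sCT/n=\mathcal O(1)$.

Agents at distance $l$ satisfy $L_0\|x_i-x_j\|\le\sqrt{ln\mathcal R}$. Arguing as in Appendix G, we obtain

$$\|\nabla\phi_0(z_0)+\nabla\phi_1(z_1)\|\le\Big(\frac ns+2\sqrt{sn}\Big)\sqrt{\mathcal R}=8s^2\sqrt{\mathcal R},\qquad\|z_0-z_1\|\le4s^3\sqrt{\mathcal R}.$$

Hence $\mathcal R\le1/(256s^4)$ implies (6). By Lemma 5, some $U$ gives $\mathbb E\mathcal R\ge1/(512s^4)$. Rescaling as in Appendix G completes the proof. ∎
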